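\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Inertial Vector Based Velocity-Free Attitude Stabilization With a Single Controller State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fully actuated rigid body of unknown inertia is to be brought to a constant attitude from body-frame measurements of $n\geq2$ fixed vectors, two of which are not collinear. Benziane, Benallegue, Chitour and Tayebi obtained almost global asymptotic stability with an auxiliary system of dimension $3n$. We prove that dimension one is enough. The controller is explicit, continuous and time invariant, and the same gains work for every inertia matrix. Depending on an exponent, either it is locally Lipschitz and gives local exponential stability, or it gives convergence in finite time. One additional bit, with resets of the scalar state, makes the stability global. We also determine the least order of a continuous time-invariant controller that is almost globally stabilizing for all inertias. It is one, even among polynomial controllers. If local exponential stability is also required, it is one among locally Lipschitz controllers and three among continuously differentiable ones.
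\end{abstract}

\section{Introduction}

Bringing a rigid body to rest at a prescribed orientation is a basic task for satellites and for aerial and marine vehicles. The usual feedback combines a restoring torque with a damping torque computed from gyroscopes. When these sensors are absent or have failed, damping has to come from an auxiliary dynamical system. Passivity-based designs of this type filter an attitude parametrization \cite{LW,Tsiotras} or propagate an auxiliary unit quaternion \cite{Tayebi}.

The controller of \cite{TRB} works directly with vector measurements and keeps an auxiliary quaternion. Our starting point is \cite{BBCT}, where the quaternion is replaced by a linear filter on each of the $n$ measured vectors, which makes $3n\geq6$ states. Under a generic condition on the weights, Theorem~1 of \cite{BBCT} shows that, whatever the inertia, every trajectory tends to one of four equilibrium attitudes, and that the desired one is almost globally asymptotically stable.

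Continuous time-invariant feedback cannot give global asymptotic stability \cite{BB00}, and later works turned to hybrid feedback. Global stabilization from vector measurements is achieved in \cite{BT} with an auxiliary rotation matrix and two logic variables. The velocity-free tracking scheme of \cite{WT} uses an auxiliary rotation matrix and two scalars. Global finite-time tracking with bounded torque is obtained in \cite{GV} from quaternion measurements and a quaternion filter. The recent synchronization laws of \cite{ABT} use one auxiliary quaternion per body. All these controllers have at least three continuous states, as many as there are axes to be damped.

Going below three states meets a real obstacle. Once linearized, such a controller has a direction of rotation that its internal state does not see, and for some inertia this direction can be an undamped mode. We show that the obstacle can be overcome. Compared with \cite{BBCT}, and under the same assumptions, the results are as follows.
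\begin{itemize}
\item[(a)] One scalar state replaces the $3n$ states. The equilibrium attitudes, the convergence of all trajectories and the almost global stability for every inertia are retained. Convergence is exponential or in finite time, as the designer chooses (Theorem~\ref{thm:main}).
\item[(b)] One scalar state and one bit give global finite-time stabilization by hybrid feedback. If the scalar state starts at zero, any prescribed torque bound can be met (Theorem~\ref{thm:hyb}).
\item[(c)] No continuous static feedback is stabilizing, so the order in (a) is optimal. The regularity is sharp too: a $C^1$ time-invariant controller needs three states to be exponentially stabilizing for all inertias, although one state suffices if no rate is required (Theorem~\ref{thm:order}).
\end{itemize}
To our knowledge, no continuous controller with fewer than three states was known to solve the problem for all inertias. Unlike \cite{WT,GV}, we treat only a constant desired attitude.

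Several of our tools are borrowed. The restoring torque is that of \cite{TRB,BBCT}, and damping by a dynamic extension follows the energy-based approach of \cite{OLKP}. Homogeneous approximations, and the use of nonsmooth homogeneous feedback to obtain exponential or finite-time convergence, come from \cite{Rosier,MM,BB05}; see also \cite{GV}. The switching rule is the synergistic one of \cite{MT}, and the dimension count in Section~\ref{sec:order} is familiar from generic observability \cite{Aeyels}. The new ingredient is Lemma~\ref{lem:key}. We drive the scalar state by a signal that fails to be analytic wherever an inertial component of the restoring torque changes sign. An undamped motion is analytic in time, so these signs cannot change along it. Its angular momentum must then grow without bound, whatever the inertia.

\section{Notations and Problem Statement}

\subsection{Notations}

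We write $S(x)y=x\times y$ for $x,y\in\R^3$, and $|\cdot|$ for the Euclidean norm. The unit quaternions $\pm Q=\pm(q_0,q)\in\mathbb S^3$ represent the rotation $\mathcal R(Q)=I+2q_0S(q)+2S(q)^2$. For a function $f$ of $R\in SO(3)$, and possibly of other variables, $\nabla f\in\R^3$ is defined by
\[
y^T\nabla f(R)=\tfrac{d}{ds}f\big(R\exp S(sy)\big)\big|_{s=0}.
\]
Volumes and divergences refer to the product of the Haar and Lebesgue measures.

Some of our vector fields are only continuous, and statements about solutions then apply to \emph{all} solutions. An equilibrium is \emph{almost globally asymptotically stable} (AGAS) if it is locally asymptotically stable and attracts every solution starting in some open set of full measure. Such a set is dense. We use four standard facts.
\begin{itemize}
\item[(F1)] The limit set of a bounded solution of a continuous vector field is nonempty, compact and connected. Through each of its points passes a solution defined on $\R$ and contained in it. A continuous function that does not increase along the original solution is constant on this set (see \cite[Chs.~6 and 8]{GST}).
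\item[(F2)] Suppose that the linearization of a $C^1$ vector field at an equilibrium has an eigenvalue with positive real part. Then the points that its local flow carries asymptotically to this equilibrium form a null set. Indeed, each of them is mapped at some integer time into the local center-stable disc of the time-one map, which is $C^1$ and has positive codimension \cite[Thm.~III.7]{Shub}.
\item[(F3)] Near a locally asymptotically stable equilibrium of a continuous vector field, there is a smooth positive definite function whose derivative along the field is negative definite \cite{Kurzweil}.
\item[(F4)] An equilibrium of a $C^1$ vector field is locally exponentially stable if and only if its linearization is Hurwitz \cite[Cor.~4.3]{Khalil}.
\end{itemize}

\subsection{Problem statement}

The attitude $R$ and the body angular velocity $\omega$ obey
\begin{equation}
\dot R=RS(\omega),\qquad J\dot\omega=-\omega\times J\omega+\tau.\label{eq:plant}
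\end{equation}
Fixed inertial vectors $r_1,\dots,r_n$ are seen from the body as $b_i=R^Tr_i$, so that $\dot b_i=b_i\times\omega$. We seek a torque $\tau$, generated from $b=(b_1,\dots,b_n)$ with as few internal states as possible, that stabilizes $(R,\omega)=(R_d,0)$.

If $\tau$ does not depend on $\omega$, the field \eqref{eq:plant} has zero divergence in $(R,\omega)$. The reason is that right translations preserve the Haar measure and that, in principal axes, $\dot\omega_i$ does not depend on $\omega_i$.

\subsection{Assumptions}

The following hold throughout.
\begin{itemize}
\item[$A1$] The only measurement is $b$, and $r_1\times r_2\neq0$.
\item[$A2$] The desired attitude $R_d$ is constant, and the vectors $b_i^d=R_d^Tr_i$ are known.
\item[$A3$] The inertia $J$ is constant, symmetric and positive definite. Neither $J$ nor any bound on it is known.
\end{itemize}

\section{Scalar Auxiliary System and Design of the Attitude Controller}\label{sec:design}

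\subsection{Restoring torque and its inertial components}

As in \cite{TRB,BBCT}, choose weights $\rho_i>0$ and set
\[
U=\frac12\sum_{i=1}^n\rho_i|b_i-b_i^d|^2,\qquad
z_\rho=\sum_{i=1}^n\rho_i\,b_i^d\times b_i=-\nabla U,\qquad
W_\rho=-\sum_{i=1}^n\rho_iS(r_i)^2 .
\]
The matrix $W_\rho$ is positive definite by $A1$. We keep the standing hypothesis of \cite{BBCT}, which concerns only the choice of the weights and holds generically \cite[Lemma~1]{BBCT}:
\[
\textbf{(GEN)}\qquad\text{the eigenvalues of }W_\rho\text{ satisfy }\lambda_1<\lambda_2<\lambda_3.
\]
The next lemma collects known properties of $U$.

\begin{lem}\label{lem:U}
The function $U$ has exactly four critical points $R_1=R_d,R_2,R_3,R_4$, with values $0,2\lambda_1,2\lambda_2,2\lambda_3$. Let $H_i$ be the Hessian of $x\mapsto U(R_i\exp S(x))$ at $0$. Then $H_1$ is positive definite, and each of $H_2,H_3,H_4$ has a negative eigenvalue.
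\end{lem}
\begin{IEEEproof}
Let $\bar Q=(\bar q_0,\bar q)$ represent $RR_d^T$. Then $U=\sum_i\rho_ir_i^T(I-RR_d^T)r_i=2\bar q^TW_\rho\bar q$. The critical points of this quadratic form on $\mathbb S^3$ are $\pm(1,0)$ and $\pm(0,v_i)$, where $v_i$ is a unit eigenvector for $\lambda_i$. For $R=R_d\exp S(x)$ one can take $\bar q=\frac12R_dx+O(|x|^3)$, whence $H_1=R_d^TW_\rho R_d$. Along the curve $\bar Q=(\sin s,v_i\cos s)$ one has $U=2\lambda_i\cos^2s$, which gives the last claim.
\end{IEEEproof}

The vectors $c_1=b_1$, $c_2=b_2$, $c_3=b_1\times b_2$ form a basis and satisfy $\dot c_j=c_j\times\omega$. Hence, for every $J$,
\begin{equation}
\frac{d}{dt}\big(c_j^TJ\omega\big)=c_j^T\tau,\qquad j=1,2,3.\label{eq:mom}
\end{equation}
With a gain $\gamma>0$, define $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ by
\begin{equation}
\sigma_j=-\gamma\,c_j^T\nabla U.\label{eq:sigma}
\end{equation}
Thus $\sigma$ vanishes exactly at the critical points of $U$.

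\subsection{Controller design}

The only state of the controller is $\xi\in\R$. Take any gains $a,k,\kappa>0$ and any exponent $\alpha\in(\frac12,1]$, and put
\begin{equation}
N=\sum_{j=1}^3|\sigma_j|^3,\qquad D=\xi^2+U+|\sigma|^2,\qquad e=\xi-\frac ND,\qquad P=U+\frac k2e^2.\label{eq:eP}
\end{equation}
The proposed controller is
\begin{equation}
\dot\xi=-aP^{(\alpha-1)/2}e,\qquad \tau=-\kappa P^{\alpha-1}\nabla P.\label{eq:ctrl}
\end{equation}
The closed loop \eqref{eq:plant}, \eqref{eq:ctrl} is written $\dot\chi=F(\chi)$, with $\chi=(\xi,R,\omega)\in\Upsilon:=\R\times SO(3)\times\R^3$. Both $D$ and $P$ vanish exactly on
\[
\Sigma=\{\chi\in\Upsilon:\ \xi=0,\ R=R_d\},
\]
where we set $e=0$, $\dot\xi=0$ and $\tau=0$. Only $\xi$, $b_i$ and $b_i^d$ are needed to evaluate \eqref{eq:ctrl}, since $\nabla P=-z_\rho+ke\nabla e$ and
\[
\nabla e=\frac1D\sum_{j=1}^3\Big(\frac{2N}{D}-3|\sigma_j|\Big)\sigma_j\nabla\sigma_j-\frac{N}{D^2}z_\rho,\qquad
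\nabla\sigma_j=\gamma\sum_{i=1}^n\rho_i\,b_i^d\times(b_i\times c_j).
\]

Near $R_d$ we use the coordinates $R=R_d\exp S(x)$ and write $d=|(\xi,x)|$.

\begin{lem}\label{lem:reg}
Outside $\Sigma$, the field $F$ is $C^1$ and
\begin{equation}
0\leq N/D\leq|\sigma|,\qquad \partial_\xi e\geq1/3.\label{eq:mono}
\end{equation}
There is $C>0$ such that, for all small $d>0$,
\begin{equation}
C^{-1}d^2\leq P\leq Cd^2,\qquad|\dot\xi|\leq Cd^{\alpha},\qquad|\tau|\leq Cd^{2\alpha-1},\qquad|\operatorname{div}F|\leq Cd^{\alpha-1}.\label{eq:est}
\end{equation}
On all of $\Upsilon$, the function $P^\alpha$ is $C^1$ and $F$ is continuous. If $\alpha=1$, then $F$ is locally Lipschitz.
\end{lem}
\begin{IEEEproof}
Since $s\mapsto|s|^3$ is $C^2$, the functions $e$ and $P$ are $C^2$ outside $\Sigma$, and $F$ is $C^1$ there. Let $u=(U+|\sigma|^2)^{1/2}$. Then $N\leq|\sigma|^3\leq u^3$, which gives the first part of \eqref{eq:mono} and
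\[
|\partial_\xi e-1|\leq\frac{2|\xi|u^3}{(\xi^2+u^2)^2}\leq\max_s\,2\cos s\sin^3s=\frac{3\sqrt3}{8}<\frac23 .
\]

Near $x=0$, the function $U$ is comparable to $|x|^2$, and $|e-\xi|\leq|\sigma|=O(|x|)$. So $D$ and $P$ are comparable to $d^2$. For $l=0,1,2$, the derivatives of order $l$ of $N$ and $D$ are $O(d^{3-l})$ and $O(d^{2-l})$ respectively. Those of $e$ and $P$ are therefore $O(d^{1-l})$ and $O(d^{2-l})$. It follows that $\dot\xi=O(d^\alpha)$, with first derivatives $O(d^{\alpha-1})$. Likewise, $\tau$ and the differential of $P^\alpha$ are $O(d^{2\alpha-1})$, with first derivatives $O(d^{2\alpha-2})$. As $\operatorname{div}F=\partial_\xi\dot\xi$, this proves \eqref{eq:est}.

The continuity claims follow from $2\alpha>1$. If $\alpha=1$, the continuous functions $\dot\xi$ and $\tau$ have bounded derivatives on a punctured ball of $\R^4$, so they are Lipschitz on the ball.
\end{IEEEproof}

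\section{Stability Analysis of the Closed Loop}

Consider the $C^1$ function
\begin{equation}
V=\frac12\omega^TJ\omega+\frac\kappa\alpha P^\alpha.\label{eq:V}
\end{equation}
Its sublevel sets are compact because $e-\xi$ is bounded. In $\dot V$, the power $\omega^T\tau$ cancels the contribution of $\dot R$. Hence $\dot V=0$ on $\Sigma$, and elsewhere
\begin{equation}
\dot V=-ak\kappa\,P^{3(\alpha-1)/2}(\partial_\xi e)\,e^2\leq0.\label{eq:Vdot}
\end{equation}
All maximal solutions are thus defined and bounded for $t\geq0$, and $\dot V=0$ if and only if $e=0$. The main step is to show that this one scalar equation excludes all motion.

\begin{lem}\label{lem:key}
For every $J$, a bounded solution defined on $\R$ along which $e\equiv0$ satisfies $\xi\equiv0$ and $\omega\equiv0$, and its attitude is a critical point of $U$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:ctrl}, $\xi$ is constant, and by \eqref{eq:eP},
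\begin{equation}
\sum_{j=1}^3|\sigma_j(t)|^3=\xi D(t)\qquad\text{for all }t\in\R.\label{eq:level}
\end{equation}
If $\xi=0$, then $\sigma\equiv0$. The attitude stays in the finite set of critical points, so it is constant and $\omega\equiv0$.

Suppose that $\xi\neq0$. Since $D\geq\xi^2$, \eqref{eq:level} gives $\xi>0$ and
\begin{equation}
\sum_j|\sigma_j(t)|\geq N(t)^{1/3}\geq\xi.\label{eq:low}
\end{equation}
In particular $R(t)$ is never critical, and so $U(R(t))>0$. Because $e\equiv0$, the torque is $\tau=-\kappa U^{\alpha-1}\nabla U$. With this torque, \eqref{eq:plant} is a real-analytic differential equation on $\{U>0\}$. Consequently $\sigma_j(t)$ and $D(t)$ are real analytic on $\R$.

By continuity, there are an open interval and signs $s_j\in\{-1,1\}$ such that $|\sigma_j|=s_j\sigma_j$ on this interval for $j=1,2,3$. There, \eqref{eq:level} reads $\sum_js_j\sigma_j^3=\xi D$. Both sides are analytic, so this equality holds on $\R$. Subtracting it from \eqref{eq:level} yields
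\[
\sum_j\big(|\sigma_j(t)|^3-s_j\sigma_j(t)^3\big)=0\qquad\text{for all }t\in\R .
\]
Each term is nonnegative, so $s_j\sigma_j=|\sigma_j|$ on $\R$. Now \eqref{eq:mom}, \eqref{eq:sigma} and \eqref{eq:low} give
\[
\frac{d}{dt}\sum_js_jc_j^TJ\omega=\frac\kappa\gamma U^{\alpha-1}\sum_j|\sigma_j|\geq\frac{\kappa\xi}{\gamma}\Big(\sup_tU(R(t))\Big)^{\alpha-1}>0,
\]
which contradicts the boundedness of $\omega$.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Assume $A1$--$A3$ and \textbf{(GEN)}. Let $a,k,\kappa,\gamma>0$ and $\alpha\in(\frac12,1]$. For every inertia matrix $J$, the closed loop \eqref{eq:plant}, \eqref{eq:ctrl} has the following properties.
\begin{itemize}
\item[(1)] Its equilibria are the four points $\Omega_i=(0,R_i,0)$.
\item[(2)] Every solution converges to one of them.
\item[(3)] $\Omega_1$ is locally asymptotically stable and attracts every solution starting in $\{V<c_*\}$, where $c_*=\frac\kappa\alpha(2\lambda_1)^\alpha$.
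\item[(4)] The linearizations at $\Omega_2,\Omega_3,\Omega_4$ each have a positive eigenvalue, and $\Omega_1$ is AGAS.
\item[(5)] There are $v_0,T_0>0$ such that every solution with $V(0)\leq v_0$ satisfies
\[
\begin{array}{lll}
V(t)\leq2^{1-t/T_0}V(0)&\text{for }t\geq0,&\text{if }\alpha=1,\\[2pt]
\chi(t)=\Omega_1&\text{for }t\geq T_0V(0)^\nu/(1-2^{-\nu}),&\text{if }\alpha<1,
\end{array}
\]
where $\nu=\frac{1-\alpha}{2\alpha}$. Thus $\Omega_1$ is locally exponentially stable if $\alpha=1$, and every solution tending to $\Omega_1$ reaches it in finite time if $\alpha<1$. The constants $v_0,T_0$ can be chosen uniformly on any compact set of positive definite matrices $J$.
\item[(6)] If $\xi(0)=0$, then $|\tau(t)|\leq\kappa\bar\tau$ for all $t\geq0$, where $\bar\tau$ is independent of $\kappa$, $a$, $J$, $R(0)$ and $\omega(0)$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
\emph{Items (1) and (2).} Each $\Omega_i$ is an equilibrium. Conversely, $\dot V=0$ at any equilibrium, so Lemma~\ref{lem:key} applies to it. By (F1), \eqref{eq:Vdot} and Lemma~\ref{lem:key}, the limit set of any solution is a nonempty connected subset of $\{\Omega_1,\dots,\Omega_4\}$, hence a single point.

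\emph{Item (3).} The function $V$ is proper, does not increase along solutions and vanishes only at $\Omega_1$. This gives stability. Since $V(\Omega_i)\geq c_*$ for $i\geq2$, attraction follows from Item (2).

\emph{Item (4).} Let $i\geq2$, $u_i=U(R_i)>0$ and $R=R_i\exp S(x)$. The function $N/D$ vanishes at $\Omega_i$ together with its first and second derivatives. The linearization is therefore
\[
\dot\xi=-au_i^{(\alpha-1)/2}\xi,\qquad J\ddot x=-\kappa u_i^{\alpha-1}H_ix .
\]
The matrix $J^{-1}H_i$ is similar to $J^{-1/2}H_iJ^{-1/2}$, which has a negative eigenvalue by Lemma~\ref{lem:U}. Hence the linearization has a positive eigenvalue.

Let $\phi_t$ be the local $C^1$ flow of $F$ on $\Upsilon\setminus\Sigma$. Let $\Upsilon_0$ be the set of $\chi\notin\Sigma$ such that, for some $t\geq0$, $\phi_t(\chi)$ is defined and $V(\phi_t(\chi))<c_*$. This set is open. Solutions are unique until they meet $\Sigma$, so all solutions from $\Upsilon_0$ tend to $\Omega_1$ by Item (3). The set $\Sigma$ is null, and a point $\chi\notin\Upsilon_0\cup\Sigma$ is of one of two types:
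\begin{itemize}
\item[(i)] $\phi_t(\chi)$ is defined for all $t\geq0$ and tends to some $\Omega_i$ with $i\geq2$;
\item[(ii)] the solution first meets $\Sigma$ at a finite time $t_*>0$, with $V(t_*)\geq c_*$ and hence $\omega(t_*)\neq0$.
\end{itemize}
The points of type (i) form a null set by (F2).

For a point of type (ii), $\omega(t_*)\neq0$ implies that $d(t)$ is at least a positive multiple of $t_*-t$ just before $t_*$. By \eqref{eq:est}, the integral $\int_0^{t_*}|\operatorname{div}F|\,dt$ along the solution is finite. It thus suffices to show, for each integer $M$, that the set $Z_M$ of those points for which $V(\chi)$, $t_*$ and this integral are at most $M$ is null.

Let $C_M$ bound the speed of solutions in $\{V\leq M\}$. Let $\mathcal T_\varepsilon$ be the part of $\{V\leq M\}$ where $(\xi,R)$ lies within distance $C_M\varepsilon$ of $(0,R_d)$. Its volume is $O(\varepsilon^4)$. For $\chi\in Z_M$, take the integer $l\in[0,M/\varepsilon]$ with $l\varepsilon<t_*\leq(l+1)\varepsilon$. Then $\phi_{l\varepsilon}(\chi)\in\mathcal T_\varepsilon$, and by Liouville's formula the Jacobian of $\phi_{l\varepsilon}$ at $\chi$ is at least $\exp(-M)$. Since $\phi_{l\varepsilon}$ is injective, the outer measure of $Z_M$ is at most
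\[
(1+M/\varepsilon)\exp(M)\operatorname{vol}(\mathcal T_\varepsilon)=O(\varepsilon^3).
\]
Letting $\varepsilon\to0$ shows that $Z_M$ is null. So $\Upsilon_0$ has full measure.

\emph{Item (5).} Fix a compact set $\mathcal J$ of positive definite matrices. We claim that there are $v_0,T_0>0$ such that, for all $J\in\mathcal J$ and all solutions,
\begin{equation}
0<v=V(0)\leq v_0\quad\Longrightarrow\quad V(T_0v^\nu)\leq v/2.\label{eq:half}
\end{equation}
Iterating \eqref{eq:half} gives both estimates. For $\alpha=1$, $V$ is locally comparable to $d^2+|\omega|^2$, so the first estimate is exponential stability.

To prove the claim we rescale around $\Omega_1$. In the chart $R=R_d\exp S(x)$ one has $\dot x=B(x)\omega$ and $\nabla=B(x)^T\partial_x$, with $B$ smooth and $B(0)=I$. Replace $(\xi,x,\omega,t)$ by $(\varepsilon\xi,\varepsilon x,\varepsilon^\alpha\omega,\varepsilon^{1-\alpha}t)$, and set $e_\varepsilon=\varepsilon^{-1}e(\varepsilon\xi,\varepsilon x)$ and $P_\varepsilon=\varepsilon^{-2}P(\varepsilon\xi,\varepsilon x)$. The closed loop becomes
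\begin{equation}
\dot\xi=-aP_\varepsilon^{(\alpha-1)/2}e_\varepsilon,\qquad
\dot x=B(\varepsilon x)\omega,\qquad
J\dot\omega=-\varepsilon\,\omega\times J\omega-\kappa P_\varepsilon^{\alpha-1}B(\varepsilon x)^T\partial_xP_\varepsilon,\label{eq:scaled}
\end{equation}
and $\varepsilon^{-2\alpha}V$ becomes $V_\varepsilon=\frac12\omega^TJ\omega+\frac\kappa\alpha P_\varepsilon^\alpha$.

As $\varepsilon\to0$, the functions $\varepsilon^{-2}U(\varepsilon x)$ and $\varepsilon^{-1}\sigma_j(\varepsilon x)$ converge in $C^1$ on compact sets to
\[
U^0=\tfrac12x^TH_1x,\qquad\sigma_j^0=-\gamma\,c_j(R_d)^TH_1x .
\]
Define $e_0$ and $P_0$ from these by \eqref{eq:eP}. Then $e_\varepsilon\to e_0$ and $P_\varepsilon\to P_0$ in $C^1$ on compact subsets of $\{d>0\}$. Near $d=0$, the first three estimates in \eqref{eq:est} hold for the rescaled quantities with the same constant $C$. So, uniformly on compact sets and in $J\in\mathcal J$, $V_\varepsilon$ converges to $V_0$ and the field \eqref{eq:scaled} converges to
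\begin{equation}
\dot\xi=-aP_0^{(\alpha-1)/2}e_0,\qquad\dot x=\omega,\qquad J\dot\omega=-\kappa P_0^{\alpha-1}\partial_xP_0.\label{eq:limit}
\end{equation}

Formulas \eqref{eq:mono} and \eqref{eq:Vdot} hold for \eqref{eq:limit} by the same computations. The proof of Lemma~\ref{lem:key} applies as well. Indeed, $U^0$ is analytic and nonnegative, its only critical point is $0$, and \eqref{eq:mom} and \eqref{eq:sigma} hold with $\partial_x$ in place of $\nabla$ and with the constant basis $c_j(R_d)$. By (F1), every solution of \eqref{eq:limit} tends to the origin, for every $J$.

If the claim were false, then for each integer $l\geq1$ there would be $J_l\in\mathcal J$ and a solution with $0<v_l=V(0)\leq1/l$ and $V(lv_l^\nu)>v_l/2$. For large $l$ this solution stays in the chart. Rescale it with $\varepsilon_l=v_l^{1/(2\alpha)}$, noting that $\varepsilon_l^{1-\alpha}=v_l^\nu$. We obtain solutions of \eqref{eq:scaled} with $\frac12\leq V_{\varepsilon_l}\leq1$ on $[0,l]$. By \eqref{eq:est} they lie in a fixed compact set and have uniformly bounded derivatives. By the Arzel\`a--Ascoli theorem, along a subsequence $J_l$ converges in $\mathcal J$ and these solutions converge locally uniformly to a solution of \eqref{eq:limit}. That solution has $V_0\geq\frac12$ on $[0,\infty)$, a contradiction.

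\emph{Item (6).} Let $\bar\sigma=\max_{SO(3)}|\sigma|$. By \eqref{eq:mono}, $\dot\xi>0$ when $\xi<0$ and $\dot\xi<0$ when $\xi>\bar\sigma$. So $\xi$ stays in $[0,\bar\sigma]$. Take for $\bar\tau$ the maximum of the continuous function $|\nabla(P^\alpha)|/\alpha$ on $[0,\bar\sigma]\times SO(3)$.
\end{IEEEproof}

\begin{rem}
Lifted to $\mathbb S^3$, the four equilibrium attitudes are the eight quaternions of \cite[Thm.~1]{BBCT}. The feedback is a function of $R$, so it does not distinguish $\bar Q$ from $-\bar Q$. One property of \cite{BBCT} is not retained: the undesired equilibria need not be hyperbolic. Item (4) does not require it.
\end{rem}

\section{Global Stabilization With One Additional Bit}

We now switch between two potentials, following the non-central synergistic method of \cite{MT}. Let $U_1=U$. Choose a basis $Y_1,\dots,Y_4$ of $\R^4$ made of unit quaternions so close to $(1,0)$ that $U_1<\lambda_1/2$ when $\bar Q=Y_l$. Choose four distinct numbers $\mu_l\in[\lambda_1,3\lambda_1/2]$. Writing $\bar Q=\sum_ly_lY_l$, define
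\[
U_2=\frac{\sum_l\mu_ly_l^2}{\sum_ly_l^2}.
\]
This function is even in $\bar Q$, so it is an analytic function on $SO(3)$, with values in $[\lambda_1,3\lambda_1/2]$. It is rational in $(b_1,b_2)$, because $\bar Q\bar Q^T$ is affine in $R$ and $R$ is linear in $(c_1,c_2,c_3)$. Since $\bar Q\mapsto y/|y|$ is a diffeomorphism of $\mathbb S^3$, the critical points of $U_2$ are the four attitudes with $\bar Q=\pm Y_l$. By these choices and Lemma~\ref{lem:U},
\begin{equation}
U_p(R)-U_{3-p}(R)\geq\lambda_1/2\quad\text{whenever }\nabla U_p(R)=0\text{ and }(p,R)\neq(1,R_d).\label{eq:gap}
\end{equation}

For $p\in\{1,2\}$, let $\sigma^{(p)},N_p,e_p,F_p,V_p$ be given by \eqref{eq:sigma}--\eqref{eq:ctrl} and \eqref{eq:V} with $U_p$ in place of $U$. Let $\theta_p(R)$ be the unique real root of
\[
\theta^3+\big(U_p+|\sigma^{(p)}|^2\big)\theta=N_p .
\]
Then $e_p=0$ when $\xi=\theta_p(R)$, and $0\leq\theta_p\leq|\sigma^{(p)}|$. Fix $\delta\in(0,\lambda_1/2)$ and consider the hybrid closed loop, with solutions in the sense of \cite{GST},
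\begin{equation}
\begin{cases}
\dot\chi=F_p(\chi),\quad\dot p=0,&\text{if }U_p-U_{3-p}\leq\delta,\\
p^+=3-p,\quad\xi^+=\theta_{3-p}(R),&\text{if }U_p-U_{3-p}\geq\delta.
\end{cases}\label{eq:hyb}
\end{equation}
The variables $R$ and $\omega$ do not jump.

\begin{thm}\label{thm:hyb}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold for every $J$.
\begin{itemize}
\item[(1)] Every maximal solution of \eqref{eq:hyb} has finitely many jumps and is defined for all $t\geq0$.
\item[(2)] The point $(\chi,p)=(\Omega_1,1)$ is globally asymptotically stable. Every maximal solution reaches it in finite time if $\alpha<1$, and converges to it exponentially after a finite transient if $\alpha=1$.
\item[(3)] Item (6) of Theorem~\ref{thm:main} remains valid, with another constant $\bar\tau$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
The field $F_2$ is $C^1$ everywhere, since $U_2>0$. Formulas \eqref{eq:mono} and \eqref{eq:Vdot} hold in both modes. So does Lemma~\ref{lem:key}, which uses only that the potential is analytic, nonnegative and has finitely many critical points.

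Thus $V_p$ does not increase during flows. Let $\bar U$ be an upper bound for $U_1$ and $U_2$. At a jump, the choice of $\xi^+$ and the mean value theorem give
\[
V_{3-p}(\chi^+)-V_p(\chi)\leq\frac\kappa\alpha\big(U_{3-p}^\alpha-U_p^\alpha\big)\leq-\kappa\delta\bar U^{\alpha-1}.
\]
Solutions are therefore bounded and jump finitely many times. Every state lies either in the jump set or in the interior of the flow set, so a maximal solution cannot end at a finite time. This proves Item (1).

After its last jump, a solution flows in a fixed mode $p$. By (F1) and Lemma~\ref{lem:key}, it tends to a point $(0,R,0)$ with $\nabla U_p(R)=0$. This point belongs to the closed flow set, and \eqref{eq:gap} forces $(p,R)=(1,R_d)$. Stability holds because $(\chi,p)\mapsto V_p(\chi)$ is continuous, proper, nonincreasing along solutions and zero only at $(\Omega_1,1)$. Item (5) of Theorem~\ref{thm:main} then gives the rest of Item (2).

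Finally, flows and jumps keep $\xi$ in $[0,\max_{p,R}|\sigma^{(p)}|]$, and Item (3) follows by compactness as before.
\end{IEEEproof}

\section{Least Order of a Velocity-Free Controller}\label{sec:order}

A \emph{controller of order $m$} is a system
\[
\dot\eta=f(\eta,b),\qquad\tau=g(\eta,b),\qquad\eta\in\R^m,
\]
where $f$ and $g$ are continuous and vanish at $(0,b^d)$. Their regularity is understood as functions of $(\eta,R)$. We call the controller \emph{universal} if $(\eta,R,\omega)=(0,R_d,0)$ is AGAS for every $J$. We call it \emph{exponentially universal} if this point is also locally exponentially stable for every $J$.

\begin{thm}\label{thm:order}
Under $A1$--$A3$, the least order of a controller in each class is as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
regularity of $f$ and $g$ & universal & exponentially universal\\
\hline\hline
continuous, or locally Lipschitz & $1$ & $1$\\
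\hline
$C^1$, $C^\infty$, or polynomial in $(\eta,b)$ & $1$ & $3$\\
\hline
\end{tabular}
\end{center}
The table is unchanged if $J$ is restricted to physical inertias, whose eigenvalues satisfy the strict triangle inequalities.
\end{thm}
\begin{IEEEproof}
Choose weights satisfying \textbf{(GEN)}. Theorem~\ref{thm:main} with $\alpha=1$ gives the upper bounds in the first row. Three points remain.

\emph{Order zero is impossible, for each $J$.} Suppose that a continuous feedback $\tau=g(b)$ is locally asymptotically stabilizing. By (F3), there is a compact neighborhood of $(R_d,0)$ with smooth boundary on which the field points strictly inward. This remains true when $g$ is replaced by a smooth function uniformly close to it. The new field has zero divergence, which contradicts the divergence theorem.

\emph{A $C^1$ controller of order $m\leq2$ is not exponentially universal.} The linearized closed loop has the form
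\begin{equation}
J\ddot x=-Ex+G\eta,\qquad\dot\eta=A\eta+Lx,\label{eq:lin}
\end{equation}
with $E,G,A,L$ independent of $J$. Call $J$ \emph{prolate} if its eigenvalues satisfy $0<j_1<j_2=j_3$. Such an inertia is physical. By (F4), it suffices to find a prolate $J$ for which \eqref{eq:lin} is not Hurwitz. We use two observations.

First, if $|u|=1$ and $u^Ty>0$, some prolate $J$ satisfies $Ju=y$. Indeed, for $\beta>|y|^2/u^Ty$, take
\[
J=\beta I-\frac{(\beta u-y)(\beta u-y)^T}{\beta-u^Ty}.
\]
Its eigenvalues are $\beta$, $\beta$ and $(\beta u^Ty-|y|^2)/(\beta-u^Ty)\in(0,\beta)$.

Second, we are done if $J_0^{-1}E$ has an eigenvalue $\mu\notin[0,\infty)$ for some prolate $J_0$. To see this, take $J=\varepsilon^2J_0$. In the time $t/\varepsilon$, \eqref{eq:lin} becomes $J_0x''=-Ex+G\eta$, $\eta'=\varepsilon(A\eta+Lx)$. At $\varepsilon=0$ this system has the eigenvalues $\pm\sqrt{-\mu}$, one of which has positive real part. By continuity it is unstable for small $\varepsilon>0$.

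If $u^TEu<0$ for some unit vector $u$, choose a prolate $J_0$ with $J_0u=-Eu$ and apply the second observation with $\mu=-1$. We may thus assume that $E+E^T$ is positive semidefinite. Since $m\leq2$, there is a unit vector $u$ with $Lu=0$. Put $y=Eu$.
\begin{itemize}
\item If $y=0$, then $x=u$, $\eta=0$ is a constant solution of \eqref{eq:lin} for every $J$.
\item If $u^Ty>0$, choose a prolate $J$ with $Ju=y$. Then $x=u\cos t$, $\eta=0$ solves \eqref{eq:lin}.
\item If $u^Ty=0$ and $y\neq0$, semidefiniteness gives $E^Tu=-y$. For $s>0$ the matrix $J_0=(I+suu^T)^{-1}$ is prolate, and $J_0^{-1}E=E-suy^T$. Hence $\operatorname{tr}\big((J_0^{-1}E)^2\big)=\operatorname{tr}(E^2)-2s|y|^2$, which is negative for large $s$. So $J_0^{-1}E$ has a nonreal eigenvalue, and the second observation applies.
\end{itemize}

\emph{Polynomial controllers attain the second row.} Let $h=(h_1,\dots,h_m)$ be polynomial in $b$ with $h(b^d)=0$, and consider
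\begin{equation}
\dot\eta=h-\eta,\qquad\tau=z_\rho-\sum_{j=1}^m(h_j-\eta_j)\nabla h_j.\label{eq:poly}
\end{equation}
This controller is polynomial, since $\nabla h_j=\sum_i\partial_{b_i}h_j\times b_i$. We first show that it is universal under the following condition.
\begin{itemize}
\item[(D)] For every $J$, each solution on $\R$ of \eqref{eq:plant} with $\tau=z_\rho$ along which $h$ is constant has $\omega\equiv0$.
\end{itemize}
With $\zeta=h-\eta$, the proper function $\frac12\omega^TJ\omega+U+\frac12|\zeta|^2$ has derivative $-|\zeta|^2$. By (F1) and (D), every solution tends to one of the four points $(h(R_i),R_i,0)$, and the first of them is asymptotically stable. The linearizations are
\begin{equation}
J\ddot x=-H_ix-L_i^T\zeta,\qquad\dot\zeta=L_i\dot x-\zeta,\label{eq:linpoly}
\end{equation}
where $L_i$ has rows $\nabla h_j(R_i)^T$. A number $s>0$ is an eigenvalue whenever the symmetric matrix $s^2J+H_i+\frac{s}{s+1}L_i^TL_i$ is singular. For $i\geq2$, the least eigenvalue of this matrix is negative at $s=0$ and positive for large $s$, so such an $s$ exists. (This continuity argument is also used in \cite{ABT}.) Universality follows from (F2).

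For $m=3$, take $h=\sigma$. With $\tau=z_\rho$, the energy $\frac12\omega^TJ\omega+U$ is conserved, so $\omega$ is bounded. If $\sigma$ is constant, \eqref{eq:mom} then forces $\sigma=0$, and (D) follows from Lemma~\ref{lem:U}. Moreover, $L_1$ is invertible. Along \eqref{eq:linpoly} with $i=1$, the positive definite form $\dot x^TJ\dot x+x^TH_1x+|\zeta|^2$ has derivative $-2|\zeta|^2$. If $\zeta\equiv0$, then $\dot x\equiv0$ and hence $x\equiv0$. So the linearization is Hurwitz, and \eqref{eq:poly} is exponentially universal.

For $m=1$, let $\mathcal P$ be the space of polynomials of degree at most $13$ in $(b_1,b_2)$. Let $\Theta$ be the $12$-dimensional manifold of triples $\vartheta=(J,R,\omega)$ with $\omega\neq0$. Each $\vartheta$ determines a solution of \eqref{eq:plant} with $\tau=z_\rho$. Let $\Lambda_\vartheta h\in\R^{13}$ list the time derivatives of orders $1,\dots,13$ of $h\in\mathcal P$ along this solution at $t=0$. The linear map $\Lambda_\vartheta$ depends smoothly on $\vartheta$.

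This map is onto. Indeed, $\omega$ is not parallel to both $b_1$ and $b_2$, so some coordinate $\ell$ of $(b_1,b_2)$ has $\dot\ell(0)\neq0$. The images of $(\ell-\ell(0))^l$, $l=1,\dots,13$, then form a triangular matrix with diagonal entries $l!\,\dot\ell(0)^l\neq0$. Therefore $\{(\vartheta,h):\Lambda_\vartheta h=0\}$ is a smooth manifold of dimension $12+\dim\mathcal P-13<\dim\mathcal P$, and its projection to $\mathcal P$ is a null set. Every $h$ outside this set satisfies (D), for all $J$ at once. Subtracting the constant $h(b^d)$ completes the proof.
\end{IEEEproof}

\section{Choice of the Control Gains}

Apart from positivity and \textbf{(GEN)}, Theorem~\ref{thm:main} puts no condition on the gains, so they can be chosen for other purposes. If $\xi(0)=0$, a prescribed torque limit is respected for all inertias and all initial motions by taking $\kappa$ small enough. The same holds for the hybrid controller.

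Conversely, replacing $(a,\kappa)$ by $(sa,s^2\kappa)$ with $s>0$ turns each solution into $(\xi(st),R(st),s\omega(st))$. For $\alpha=1$, Item (5) of Theorem~\ref{thm:main} then shows that any prescribed local exponential rate can be reached simultaneously on a given compact set of inertias, at the cost of a larger torque.

\begin{rem}
The constants $v_0$ and $T_0$ come from a compactness argument and are not explicit. We make no claim that the transients, or the sensitivity to measurement noise, are better than those of a well-tuned controller of higher order.
\end{rem}

\section{Conclusions}

A single scalar state can damp all three axes of a rigid body whose inertia is unknown and whose only sensors measure two non-collinear fixed vectors. For a constant desired attitude, the resulting continuous controller keeps the almost global stability of \cite{BBCT}, with exponential or finite-time convergence. One more bit, with resets, makes the stability global. Among continuous time-invariant controllers the order cannot be lowered. Exponential stability for all inertias requires three states as soon as the controller is continuously differentiable at the target.

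\end{document}
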